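# Multiple shift-invariance and matrix completion: the reach of algebraic coupled CPD for arbitrary sensor arrays

Claude

*Autonomous unpublished manuscript*

***Abstract*—Coupled Canonical Polyadic Decomposition (CPD) extends ESPRIT to arrays with several shift-invariances. Its eigenvalue algorithm requires a matrix built from compound matrices to have full column rank. We study the largest number $R^\star$ of generic narrowband far-field sources for which this condition holds when every shift-invariance of the array is used. Choose one sensor pair for each point of the sum co-array, and let $\gamma$ be the smallest generic completion rank of such a set of pairs. For every array of $I$ sensors, in any dimension, we prove that $c\Lambda\le R^\star\le\Lambda$, where $\Lambda=I+1-\gamma$ and $c>0$ is an absolute constant. Moreover, $R^\star=(1-o(1))\Lambda$ whenever the largest overlap of the array with a nonzero translate is $o(\Lambda)$. This restriction cannot be dropped. We deduce an explicit formula for the order of $R^\star$ for all arrays, and sharp asymptotics for even circular arrays and for a range of randomly thinned arrays. For L-shaped and frame-shaped arrays, all shift-invariances together gain at most two and three sources, respectively, over ordinary ESPRIT.**

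***Index Terms*—array processing, ESPRIT, coupled decomposition, sum co-array, matrix completion, matroid intersection.**

## I. Introduction

ESPRIT [2] separates sources without a search by exploiting one translation between two subarrays. Multiple invariance ESPRIT [3] and the Canonical Polyadic Decomposition (CPD) [4] use several translates of one subarray. Sørensen, Domanov and De Lathauwer [1] showed that unrelated shift-invariances can be combined in a coupled CPD (see also [6]). In the noiseless case it can be computed by an EigenValue Decomposition (EVD), provided that the signal matrix and a certain matrix $\mathbf G$ have full column rank [5].

This raises a basic question: for how many sources does the method work on a given array? The generic bounds in [1] concern uniqueness. For the EVD, that paper gives values for a few small arrays, with shift-invariances selected by hand.

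Known general guarantees leave a wide gap. Let $E$ be the number of independent quadratic relations that shift-invariance imposes on an $I$-element steering vector. Counting equations gives $R\le\sqrt{2E}+1$. The closest general sufficient condition that we know is due to Johnston, Lovitz and Vijayaraghavan [8, Theorem 2]. It reads $R\le E/I$, when the relations define an irreducible variety. For a single unstructured CPD, the counting bound was claimed in [7], a gap in the proof was found in [8], and the guarantee of [8] was doubled by Dastidar, Weicht and Wein [9]. For general arrays neither bound is the answer. We will see that $E/I$ can be too small by a factor of order $\sqrt I$, and that the count can be too large even when no shift is dominant.

We show that the right quantity comes from low-rank matrix completion. It is an upper bound for every array, and it is always attained up to an absolute constant. It is attained asymptotically whenever a single shift handles a negligible fraction of it, which is the regime where combining shift-invariances matters most.

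The proof has two main steps. First, steering vectors can be replaced by unstructured generic vectors with little change in rank. Here we combine a Lindeberg-type exchange with operator scaling [14], [15], whose use for rank bounds follows Dvir, Garg, Oliveira and Solymosi [13]. Second, the binomial shift relations can be replaced by well-chosen monomials. Here we use a sparse random specialization and the integrality idea behind Lück's approximation theorem [16].

Section II expresses the working condition in terms of quadratic forms. Section III contains the main theorem. Section IV evaluates it for several classes of arrays, and Section V concludes. The two main steps are proved in the appendices.

*Notation:* An array is a set $P\subset\mathbb R^d$ of $I\ge2$ sensor positions. A *pair* is an unordered pair $e=\{p,q\}$ of sensors. We allow $p=q$, and then call $e$ a *loop*. The pairs with a given sum form a *class*, so classes correspond to points of the sum co-array $P+P$. Distinct pairs in a class are disjoint, and a class contains at most one loop. The size of the class of $e$ is $m(e)$, and $e$ is *redundant* if $m(e)\ge2$. We put

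$$E=\binom{I+1}{2}-|P+P|,\qquad \mu=\max_{t\ne0}|P\cap(P+t)|.$$

The symbols $\odot$, $C_2(\cdot)$ and $\mathbb E$ denote the Khatri–Rao product, the second compound matrix and expectation.

## II. Multiple shift-invariance and quadratic relations

### A. Coupled CPD model

The noiseless narrowband far-field data are $\mathbf X=\mathbf A\mathbf S^T$, where $\mathbf S$ has full column rank $R$ and

$$a_{pr}=\exp(\sqrt{-1}\,\xi_r^Tp),\qquad p\in P,\quad 1\le r\le R. \tag{1}$$

A property is generic if it holds for almost all wave vectors $\xi_r\in\mathbb R^d$. All minors below are exponential sums. Distinct exponentials are linearly independent on open sets and, for $d\ge2$, on spheres. Hence the restriction to physical directions does not change any generic rank.

A *shift-invariance structure* is a subarray $B$ and a set of displacements $D$ with $B+D\subset P$. The sensors in $B+D$ yield a tensor with factor matrices $\mathbf A_B$, $\mathbf A_D$ and $\mathbf S$, the first two being defined as in (1). Let $\mathbf G$ be the stack of the matrices $C_2(\mathbf A_B)\odot C_2(\mathbf A_D)$ over *all* structures. If $\mathbf G$ has full column rank $\binom R2$, then the coupled CPD is unique and can be computed by an EVD [1, Theorem III.2], [5].

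Let $g(R)$ be the generic rank of $\mathbf G$. The *capacity* $R^\star$ of the array is the largest $R$ with $g(R)=\binom R2$. The condition then holds for all smaller $R$ too, and no selection of structures satisfies it for a larger $R$.

### B. Quadratic relations

Introduce variables $\mathbf x=(x_p)_{p\in P}$ and write $x_e=x_px_q$. For a family $\mathcal Q$ of quadratic forms in $\mathbf x$ and any $\mathbf A\in\mathbb C^{I\times R}$, let

$$\operatorname{rk}(\mathcal Q;\mathbf A)=\dim\operatorname{span}\{\phi(\mathbf A\mathbf y):\phi\in\mathcal Q\},$$

where $\mathbf y=(y_1,\dots,y_R)^T$ consists of new variables. Let $\operatorname{rk}_R(\mathcal Q)$ be the maximum over all $\mathbf A$. It is attained for almost all unstructured $\mathbf A$. We identify a set $F$ of pairs with the family $\{x_e:e\in F\}$, and we write $u_p$ for the linear form $(\mathbf A\mathbf y)_p$.

Let $\mathcal Q_P$ consist of the binomials $x_e-x_f$ with $e,f$ in the same class. Its span has dimension $E$. For a steering matrix (1),

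$$\operatorname{rank}\mathbf G=\operatorname{rk}(\mathcal Q_P;\mathbf A). \tag{2}$$

Indeed, the row of $\mathbf G$ indexed by $b,b'\in B$ and $t,t'\in D$ lists the coefficients of $y_ry_s$, $r<s$, in $u_{b+t}u_{b'+t'}-u_{b+t'}u_{b'+t}$. The coefficients of the squares $y_r^2$ vanish. Conversely, a coincidence $p+q=p'+q'$ arises from $B=\{p,p'\}$ and $D=\{0,q'-p\}$. In particular, $\binom{R^\star}{2}\le E$.

## III. Capacity of an arbitrary array

*1) The completion bound:* A set $T$ of pairs marks positions in a symmetric $I\times I$ matrix. Its *generic completion rank* $\operatorname{gcr}(T)$ is the least $k$ such that generic values in these positions extend to a complex symmetric matrix of rank at most $k$ [10], [11]. Call $T$ a *transversal* if it contains exactly one pair from each class, and define

$$\Lambda=I+1-\min_{T\text{ transversal}}\operatorname{gcr}(T).$$

**Theorem III.1.** *There is an absolute constant $c>0$ such that every array satisfies*

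$$\max(\mu,\,c\Lambda)\le R^\star\le\Lambda .$$

*Moreover, for every $\varepsilon>0$ there is a $\delta>0$ such that every array with $\mu\le\delta\Lambda$ satisfies $R^\star\ge(1-\varepsilon)\Lambda$.*

The constants do not depend on the number of sensors, the dimension or the aperture.

*2) The rank of $\mathbf G$:* Call a set $F$ of pairs *admissible* if it omits at least one pair from each class. Put

$$\psi(R)=\max_{F\text{ admissible}}\operatorname{rk}_R(F).$$

By the known duality between completion and symmetric products [10], [12],

$$\Lambda-1=\max\Big\{R\ge0:\ \psi(R)=\tbinom{R+1}2\Big\}. \tag{3}$$

We recall the reason. We have $\operatorname{gcr}(T)\le I-R$ exactly when the differential of $\mathbf Y\mapsto(\mathbf Y\mathbf Y^T)_T$ is onto at a generic $\mathbf Y\in\mathbb C^{I\times(I-R)}$. This means that no nonzero symmetric $\mathbf M$ with $\mathbf M\mathbf Y=\mathbf 0$ is supported on $T$. These $\mathbf M$ are the matrices $\mathbf A\mathbf C\mathbf A^T$, where $\mathbf C$ is symmetric and the $R$ columns of $\mathbf A$ span $\ker\mathbf Y^T$. So the condition says that the products $u_pu_q$ with $\{p,q\}\notin T$ span all quadratic forms in $\mathbf y$.

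We will derive Theorem III.1 from a formula for the rank itself.

**Theorem III.2.** *Always $g(R)\le\psi(R)$. For every $\varepsilon>0$ there is a $\delta>0$ such that, for every array and every $R$ with $\mu\le\delta R$,*

$$g(R)\ge\psi(R)-\varepsilon R^2 .$$

*3) The two main steps:* The first applies to any family of quadratic forms.

**Theorem III.3.** *Let $\nu\ge1$. Let $\mathbf x\in\mathbb C^I$ be a random vector with $\mathbb E\,\mathbf x\mathbf x^H=\mathbf I$ and*

$$\mathbb E|\mathbf x^H\mathbf B\mathbf x-\operatorname{tr}\mathbf B|^2\le\nu\|\mathbf B\|_F^2\quad\text{for all }\mathbf B\in\mathbb C^{I\times I}. \tag{4}$$

*If the $R$ columns of $\mathbf A$ are independent copies of $\mathbf x$, then for every $\mathcal Q$,*

$$\mathbb E\operatorname{rk}(\mathcal Q;\mathbf A)\ge\operatorname{rk}_R(\mathcal Q)-54\,(\nu/R)^{1/4}R^2 .$$

*Proof:* See Appendix A. ∎

**Theorem III.4.** *Always $\operatorname{rk}_R(\mathcal Q_P)\le\psi(R)$. For every $\varepsilon>0$ there is a $\delta>0$ such that $\operatorname{rk}_R(\mathcal Q_P)\ge\psi(R)-\varepsilon R^2$ for every array and every $R$ with $\mu\le\delta R$.*

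*Proof:* See Appendix B. ∎

*Proof of Theorem III.2:* The upper bound follows from (2) and Theorem III.4. The closure of the set of steering vectors is a compact group under entrywise multiplication. Let $\mathbf x$ be Haar distributed on it. The function $\bar x_px_q$ is a character determined by $q-p$, and different differences give different characters. Hence $\mathbb E\,\mathbf x\mathbf x^H=\mathbf I$, and

$$\mathbb E|\mathbf x^H\mathbf B\mathbf x-\operatorname{tr}\mathbf B|^2=\sum_{t\ne0}\Big|\sum_{q-p=t}b_{pq}\Big|^2\le\mu\|\mathbf B\|_F^2 .$$

By (2) and semicontinuity, $\operatorname{rk}(\mathcal Q_P;\mathbf A)\le g(R)$ whenever the columns of $\mathbf A$ lie in this group. Apply Theorem III.3 with $\nu=\mu$, and then Theorem III.4. ∎

*4) From almost full rank to full rank:* Once the kernel of $\mathbf G$ appears, it grows quadratically.

**Lemma III.5.** *For every $R$, we have $R^\star\ge R-\sqrt{2\big(\binom R2-g(R)\big)}$.*

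*Proof:* Assume $R>R^\star$. With $R^\star+1$ generic sources, some column of $\mathbf G$ lies in the span of the others. Generic ranks of column sets are invariant under permutations of the sources, so this holds for every column. Now take $R$ generic sources, and apply this fact to the first $R^\star-1$ sources together with any two later ones. Every column indexed by two later sources lies in the span of the columns that involve one of the first $R^\star-1$. Thus $\binom R2-g(R)\ge\binom{R-R^\star+1}{2}$. ∎

*Proof of Theorem III.1:* Take a shift $t$ with overlap $\mu$, and let $B=P\cap(P-t)$ and $D=\{0,t\}$. For $\mu$ generic sources, $\mathbf A_B$ is invertible and $C_2(\mathbf A_D)$ has no zero entry. Hence $R^\star\ge\mu$. This is ordinary ESPRIT.

For the upper bound we may assume $R=R^\star\ge2$. By (2), the forms $\phi(\mathbf A\mathbf y)$, $\phi\in\mathcal Q_P$, span all $y_ry_s$ with $r\ne s$. On the hyperplane $\sum_ry_r=0$ we have $y_r^2=-\sum_{s\ne r}y_ry_s$, so there they span all quadratic forms. Therefore $\psi(R-1)\ge\operatorname{rk}_{R-1}(\mathcal Q_P)=\binom R2$, and (3) gives $R\le\Lambda$.

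Next, $\psi(\Lambda)\ge\psi(\Lambda-1)=\binom\Lambda2$. Let $\delta$ be given by Theorem III.2 for $\varepsilon^2/2$. If $\mu\le\delta\Lambda$, then Lemma III.5 with $R=\Lambda$ gives $R^\star\ge(1-\varepsilon)\Lambda$.

Finally take $\varepsilon=1/2$. Either $R^\star\ge\Lambda/2$, or $R^\star\ge\mu>\delta\Lambda$. So $c=\min(1/2,\delta)$ works. ∎

## IV. Case studies and applications in array processing

We use two lower bounds on $\psi$.

**Lemma IV.1.** *(a) If each sensor lies in at most $k$ pairs of $F$, then $\operatorname{rk}_R(F)\ge\min\big(|F|,\binom R2-2kR\big)$.*

*(b) Let $J$ be a random set of pairs that always satisfies $\operatorname{rk}_R(J)=|J|$, and let $\pi_e=\Pr(e\in J)$. Then*

$$\psi(R)\ge\sum_e\min\big(\pi_e,\,1-1/m(e)\big).$$

*Proof:* For (a), keep at most $\binom R2-2kR$ pairs. Remove them one at a time, loops first, using Lemma B.1.

For (b), the admissible sets are the independent sets of a partition matroid, with rank function $\rho$, say. Edmonds' intersection theorem [17] gives $\psi(R)=\min_F[\operatorname{rk}_R(F)+\rho(F^c)]$, with $F$ ranging over all sets of pairs. Now $\operatorname{rk}_R(F)\ge\mathbb E|F\cap J|=\sum_{e\in F}\pi_e$, and $\rho(F^c)\ge\sum_{e\notin F}(1-1/m(e))$. ∎

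### A. An explicit formula for all arrays

For $S\subset P$, let $n(S)$ be the number of redundant pairs with no sensor in $S$. Put

$$\tau=\min_{S\subset P}\Big(|S|+\sqrt{2n(S)}\Big).$$

**Theorem IV.2.** *There is an absolute constant $c'>0$ such that every array satisfies $c'(\tau+1)\le R^\star\le\tau+1$.*

*Proof:* By (3), the products $u_pu_q$ over redundant pairs span all quadratic forms in $\Lambda-1$ variables. Restrict them to the subspace where $u_p=0$ for all $p\in S$. At most $n(S)$ products survive, so $\Lambda-1-|S|\le\sqrt{2n(S)}$. This proves the upper bound.

Since $R^\star\ge1$, we may assume that $\tau$ is large. Let $R=\lfloor\tau/22\rfloor$ and $k=\lceil R/20\rceil$. Choose a maximal admissible $F$ in which each sensor lies in at most $k$ pairs. Let $S$ consist of the sensors that lie in exactly $k$, so that $|S|\le2|F|/k$.

A redundant pair that avoids $S$ either belongs to $F$ or is the only omitted pair of its class. Hence $n(S)\le2|F|$. If $|F|<R^2/2$, these bounds give $\tau<22R$, which is false. Lemma IV.1(a) now yields $\psi(R)\ge0.4R^2-O(R)$.

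Take $\delta$ from Theorem III.2 for $\varepsilon=0.01$. If $\mu\le\delta R$, then $\binom R2-g(R)\le R^2/8$, and Lemma III.5 gives $R^\star\ge R/2$. Otherwise $R^\star\ge\mu>\delta R$. ∎

### B. Arrays governed by the size of the sum co-array

Let $d_p$ be the number of redundant pairs that contain $p$.

**Theorem IV.3.** *Consider a sequence of arrays with $E\to\infty$. Suppose that either*

*(a) $\sum_pd_p^2=o(E^{3/2})$, or*

*(b) $\mu=o(I)$ and, for a fixed $m\ge2$, all but $o(I^2)$ pairs have $m(e)=m$.*

*Then $R^\star=(1+o(1))\sqrt{2E}$.*

*Proof:* Let $R=\lfloor\sqrt{2E}\rfloor$. By Theorem III.2 and Lemma III.5, it suffices to show that $\mu=o(R)$ and $\psi(R)\ge E-o(E)$.

(a) If $p,q\in P\cap(P-t)$ are distinct and $t\neq0$, then $\{p,q+t\}$ is redundant. Hence $\mu(\mu-1)^2\le\sum_pd_p^2$, and so $\mu=o(R)$. Choose $k=o(R)$ with $\sum_pd_p^2/k=o(E)$. The complement of a transversal consists of $E$ redundant pairs. Discard the $o(E)$ pairs that contain a sensor with $d_p>k$, and apply Lemma IV.1(a).

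(b) Here $E\sim(1-1/m)I^2/2$. Let $J$ consist of the non-loop pairs among $R$ randomly chosen sensors. Then $\pi_e\to1-1/m$ for every non-loop pair, and Lemma IV.1(b) applies. ∎

*1) Uniform circular array:* Let $I$ be even. Two distinct chords with the same midpoint are diameters. Hence $E=I/2-1$ and $d_p=1$, so that

$$R^\star\sim\sqrt I .$$

For $I=8$, the bound $\binom{R^\star}2\le E$ shows that the value $R=3$ found in [1] cannot be improved by other structures.

*2) Randomly thinned array:* Draw $I$ positions independently and uniformly from $\{1,\dots,N\}$, where $N/I^2\to\infty$ and $N/I^4\to0$. They are distinct with probability tending to one. We claim that, in probability,

$$R^\star\sim I^2/\sqrt{6N}.$$

Let $Y$ count the coincidences between the sums of two pairs. Then $\mathbb EY\sim3\binom I4\cdot\frac2{3N}\sim I^4/(12N)$. Two different coincidences are independent linear equations, so they hold together with probability at most $N^{-2}$. If they share a sensor, they involve at most seven sensors. Thus $\operatorname{Var}Y$ and $\mathbb E\sum_pd_p^2$ are both $O(I^4/N+I^7/N^2)$. Also, $Y-E$ is at most the number of triples of pairs with equal sums, whose mean is $O(I^6/N^2)$. So $E\sim I^4/(12N)$ and condition (a) hold in probability.

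### C. Arrays composed of two subarrays

Suppose that $P_1,P_2\subset P$ are disjoint and that no pair between them is redundant. Every transversal then marks a full $|P_1|\times|P_2|$ block, and a generic block has full rank. Theorem III.1 gives

$$R^\star\le I+1-\min(|P_1|,|P_2|). \tag{5}$$

*1) L-shaped and frame-shaped arrays:* Let the sides have $I_1\ge I_2\ge3$ sensors. Let $P_1$ and $P_2$ be the horizontal and vertical sensors, excluding those where two sides meet. The sum of a pair between them has no other representation. We obtain the following bounds, the lower one being that of a single unit shift.

| Array | Capacity | Generic uniqueness [1] |
|---|---|---|
| L-shaped | $I_1-1\le R^\star\le I_1+1$ | $R\le I_1+I_2-4$ |
| Frame-shaped | $2I_1-2\le R^\star\le2I_1+1$ | $R\le2I_1+2I_2-7$ |

With equal sides, the working condition therefore covers only about half of the uniqueness range.

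*2) Small overlap:* The obstruction (5) also occurs when no shift is dominant. Let $P=P_1\cup P_2$, where each $P_j$ is a sum of three $n$-element sets and all $6n$ elements are rationally independent. With $k=n^3$, we have $I=2k$ and $\mu=n^2$. Almost all pairs within a subarray have $m(e)=4$, so counting suggests $\sqrt{2E}\sim k\sqrt{3/2}$ sources.

However, (5) gives $R^\star\le k+1$. Conversely, apply Lemma IV.1(b) with $R=k$, letting $J$ be the non-loop pairs of a randomly chosen subarray. This gives $\psi(k)\ge\binom k2-o(k^2)$, and hence $R^\star\sim k$.

### D. The overlap condition is needed

Consider the array

$$P=\{b_i,\ b_i+t,\ c_i,\ c_i+2t:\ 1\le i\le w\},$$

where $t$ and all $b_i,c_i$ are rationally independent.

**Theorem IV.4.** *For this array, $\Lambda\ge(\sqrt2-o(1))w$, whereas $R^\star<1.41w$ for large $w$.*

*Proof:* Let $R=\lceil1.41w\rceil$ and $z_r=\exp(\sqrt{-1}\,\xi_r^Tt)$. Let $W_1,W_2\subset\mathbb C^R$ be spanned by the rows of the steering matrix at the $b_i$ and at the $c_i$. The row space of $\mathbf G$ is

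$$(z_r-z_s)\,{\textstyle\bigwedge^2}W_1+(z_r^2-z_s^2)\,{\textstyle\bigwedge^2}W_2 ,$$

where the factors act on entry $(r,s)$. Write $zf$ for the entrywise product. The space $U=\{f\in W_1\cap W_2:zf\in W_1\}$ has dimension at least $3w-2R$. Since $(z_r+z_s)f\wedge f'=zf\wedge f'+f\wedge zf'$, both summands contain $(z_r^2-z_s^2)\bigwedge^2U$. Thus $g(R)\le w^2-\binom{3w-2R}2<\binom R2$ for large $w$.

Now let $R=\lfloor\sqrt2w\rfloor-1$. Let $H$ consist of the $2w^2$ pairs $\{b_i,b_j+t\}$ and $\{c_i,c_j+2t\}$. Choose an unstructured $\mathbf A$ whose four groups of rows have kernels $N_1,\dots,N_4$ of dimension $R-w\le R/3$. Take the first three kernels independent, and the fourth diagonal in their sum. A symmetric tensor that annihilates the products in $H$ lies in both $\operatorname{Sym}^2N_1+\operatorname{Sym}^2N_2$ and $\operatorname{Sym}^2N_3+\operatorname{Sym}^2N_4$. Its block $(1,2)$ shows that its $N_4$ component vanishes, and then the tensor is zero. So $\operatorname{rk}_R(H)=\binom{R+1}2$.

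The graph $H$ is edge-transitive, so a random basis has $\pi_e=\binom{R+1}2/(2w^2)\le1/2$. All but $2w$ of its pairs are redundant. By Lemma IV.1(b), some admissible $F$ has $\operatorname{rk}_R(F)\ge\binom{R+1}2-w$.

The argument of Lemma III.5 also applies to the coefficient matrix of $F$, because a dependency among its columns involves all of them after a generic change of the variables $\mathbf y$. Hence $F$ spans all quadratic forms in $R-O(\sqrt w)$ variables, and (3) finishes the proof. ∎

## V. Conclusion

The range of the algebraic coupled CPD method is governed by a matrix completion problem on the sum co-array. We determined this range up to an absolute constant for every array, and asymptotically for every sequence of arrays in which the largest overlap is negligible compared with $\Lambda$. For array design, Theorem IV.2 says that a large capacity requires many redundant pairs that cannot be covered by few sensors.

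The results concern the noiseless working condition. They do not address conditioning, nor algorithms that use relations of higher degree. The constants $c$ and $\delta$ produced by the proof are very small. When $\mu$ is comparable to $\Lambda$, the leading constant of $R^\star$ remains open in general, and Theorem IV.4 shows that it need not be that of $\Lambda$.

## Appendix A: Proof of Theorem III.3

For linear maps $\mathbf M_p:L\to Z$, write $\mathbf M(\mathbf x)=\sum_px_p\mathbf M_p$. For a subspace $K\subset L$, write $N(K)=\sum_p\mathbf M_pK$.

We use the following scaling theorem, which is the Kronecker quiver case of [14, Sections 3 and 6] (see also [15]). *Let the $\mathbf M_p$ be $z\times\ell$ matrices with $\dim N(K)\ge(z/\ell)\dim K$ for all $K$. Then some limit of tuples $(\mathbf U\mathbf M_p\mathbf V)_p$, with $\mathbf U,\mathbf V$ invertible, satisfies*

$$\sum_p\mathbf M_p^H\mathbf M_p=\mathbf I_\ell,\qquad\sum_p\mathbf M_p\mathbf M_p^H=\frac\ell z\,\mathbf I_z. \tag{6}$$

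**Lemma A.1.** *Let $\mathbf x$ be as in Theorem III.3. For any maps $\mathbf M_p:L\to Z$ and any $\kappa>0$, there is a subspace $K$ with $\dim N(K)\le\kappa\dim L$ and*

$$\mathbb E\operatorname{rank}\mathbf M(\mathbf x)\ge\dim(L/K)-(\nu/\kappa)\dim L .$$

*Proof:* Call $\dim N(K)/\dim K$ the slope of $K\ne0$. Suppose first that the scaling theorem applies and $z/\ell\ge\kappa$. A limit cannot increase the rank of $\mathbf M(\mathbf x)$, so we may assume (6). Applying (4) to each entry of $\mathbf M(\mathbf x)^H\mathbf M(\mathbf x)$ gives

$$\begin{aligned}\mathbb E\dim\ker\mathbf M(\mathbf x)&\le\mathbb E\|\mathbf M(\mathbf x)^H\mathbf M(\mathbf x)-\mathbf I\|_F^2\le\nu\sum_{p,q}\|\mathbf M_p^H\mathbf M_q\|_F^2\\&=\nu\Big\|\sum_p\mathbf M_p\mathbf M_p^H\Big\|_F^2=\frac{\nu\ell^2}{z}\le\frac{\nu\ell}\kappa .\end{aligned}$$

Suppose next that all slopes are at least $\kappa$. Choose $K_0$ of minimal slope. The previous case applies to $K_0\to N(K_0)$, and all slopes of $L/K_0\to Z/N(K_0)$ are again at least $\kappa$. The rank of a block triangular matrix is at least the sum of the ranks of its diagonal blocks. By induction, $\mathbb E\operatorname{rank}\mathbf M(\mathbf x)\ge(1-\nu/\kappa)\dim L$.

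In general, let $K$ maximize $\kappa\dim K-\dim N(K)$. Then $\dim N(K)\le\kappa\dim K$, and all slopes of $L/K\to Z/N(K)$ are at least $\kappa$. ∎

*Proof of Theorem III.3:* We may assume $\nu\le R$. Put

$$t=(\nu/R)^{1/4},\quad w=\lceil t^2R\rceil,\quad h=\lceil tR\rceil,\quad M=3R .$$

Then $w\le2t^2R$, $h\le2tR$ and $w,h\le R$.

Let $\beta$ be the vector of symmetric bilinear forms associated with a basis of $\operatorname{span}\mathcal Q$. If $L$ is the column space of $\mathbf A$, then $\operatorname{rk}(\mathcal Q;\mathbf A)$ is the dimension of the span $\beta(L,L)$. We only use matrices with at most $M$ columns, so each added column raises this rank by between $0$ and $M$.

Let $f(j,k)$ be the expected rank for $j$ copies of $\mathbf x$ and $k$ complex Gaussian columns, all independent. We must bound $f(0,R)-f(R,0)$.

Fix the $j+k$ columns, with span $L$. Apply Lemma A.1 with $\kappa=\sqrt{w\nu}$ to the maps $\mathbf M(\mathbf v)=\beta(\mathbf v,\cdot)$ on $L$, taken modulo $\beta(L,L)$. Any $w$ further columns raise the rank by at most $\kappa M+w\dim(L/K)+w^2$. One further copy of $\mathbf x$ raises it on average by at least $\dim(L/K)-\nu M/\kappa$. Eliminating $\dim(L/K)$ and averaging gives

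$$f(j,k+w)-f(j,k)\le w\,[f(j+1,k)-f(j,k)]+\eta, \tag{7}$$

where $\eta=2M\sqrt{w\nu}+w^2$.

Let $s(n)=\sum_{j=0}^nf(j,n-j)$ and $\Delta(n)=s(n+1)-s(n)$. Then $0\le\Delta(n)\le2M^2$ for $n<M$. For $R\le n<R+h$, summing (7) over $j+k=n$ gives

$$\sum_{i=0}^{w-1}\Delta(n+i)-\sum_{j=n+1}^{n+w}f(j,n+w-j)\le w\,[\Delta(n)-f(0,n+1)]+M\eta .$$

Each term of the second sum is at most $f(R,0)+(h+w)M$, and $f(0,n+1)\ge f(0,R)$. Therefore

$$f(0,R)-f(R,0)\le(h+w)M+\frac{M\eta}w+\frac1w\sum_{i=0}^{w-1}[\Delta(n)-\Delta(n+i)] .$$

Average over the $h$ values of $n$. By telescoping, $\sum_n[\Delta(n)-\Delta(n+i)]\le2M^2i$. Hence

$$f(0,R)-f(R,0)\le(h+2w)M+2M^2\sqrt{\nu/w}+M^2w/h .$$

Each of the three terms is at most $18tR^2$. ∎

## Appendix B: Proof of Theorem III.4

**Lemma B.1.** *Let $\phi_1,\dots,\phi_m$ be quadratic forms and let $e=\{p,q\}$ be a pair. Suppose that $x_e$ occurs in $\phi_1$ and in no other $\phi_j$, and that no other monomial in $x_p,x_q$ alone occurs in any $\phi_j$. Suppose also that at most $k$ further variables occur multiplied by $x_p$ or $x_q$. If $m+kR<\binom{R+1}2$, then*

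$$\operatorname{rk}_R(\phi_1,\dots,\phi_m)=1+\operatorname{rk}_R(\phi_2,\dots,\phi_m).$$

*Proof:* Fix all rows of $\mathbf A$ except $p$ and $q$. Let $\phi_j^0$ be $\phi_j$ with $x_p=x_q=0$. By counting dimensions, some nonzero functional $\lambda$ on quadratic forms in $\mathbf y$ vanishes on all $\phi_j^0(\mathbf A\mathbf y)$, and on all multiples of $u_b$ for the $k$ further variables $x_b$. For almost all choices of the remaining rows, $\lambda(u_pu_q)\ne0$. Then $\lambda$ vanishes on $\phi_j(\mathbf A\mathbf y)$ for $j\ge2$, but not for $j=1$. ∎

*Upper bound:* This is the classical Cauchy–Binet link between ranks and matroid intersection [18]. The coefficient matrix of the forms $\phi(\mathbf A\mathbf y)$, $\phi\in\mathcal Q_P$, is a product of two matrices. The first expresses the binomials in the $x_e$, and the second expresses the products $u_pu_q$ in the $y_ry_s$. A nonzero $k\times k$ minor yields $k$ pairs that index independent columns of the first and independent rows of the second. The columns belonging to one class sum to zero, so these $k$ pairs form an admissible set. Hence $k\le\psi(R)$.

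*Lower bound:* Since $1\le\mu\le\delta R$, we may assume that $R$ is large. The plan is to insert phases into the binomials and show that, at a suitable sparse matrix $\mathbf A$, the phases hardly affect the rank.

*Step 1: Chains and removal of loops.* Choose an admissible $F$ with $|F|=\operatorname{rk}_R(F)=\psi(R)\le R^2$. In each class that meets $F$, form a *chain* by listing the members of $F$ and then one omitted pair. If the loop of the class belongs to $F$, put it first. Let $e^+$ be the successor of $e\in F$, and consider the binomials $x_e-x_{e^+}$. There are at most $2R^2$ chain pairs. Loops occur only at the ends of chains. Deleting a binomial at an end preserves this set-up, with one element fewer in $F$.

Delete $O(R^{3/2})$ end binomials so that $|F|+R^{3/2}<\binom{R+1}2$. Delete also every binomial containing a loop whose sensor lies in more than $\sqrt R$ chain pairs. There are at most $4R^{3/2}$ of these. By Lemma B.1, deleting any remaining binomial with a loop lowers both $|F|$ and the generic rank of the binomials by exactly one.

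After rescaling $\varepsilon$, it therefore suffices to prove, for chains without loops, that

$$\operatorname{rk}_R\{x_e-x_{e^+}:e\in F\}\ge|F|-4\varepsilon R^2 . \tag{8}$$

*Step 2: A sparse specialization.* Let $n$, $D$ and $L$ be large constants that depend only on $\varepsilon$. Give $\mathbf A$ independent entries, equal to $1$ and $-1$ with probability $n/(2R)$ each, and to $0$ otherwise. For $R\ge2n$, a column multiplied by $\sqrt{R/n}$ satisfies (4) with $\nu=R/n$, since the variance in question is

$$(R/n-1)\sum_p|b_{pp}|^2+\sum_{p<q}|b_{pq}+b_{qp}|^2 .$$

Theorem III.3 gives $\mathbb E\operatorname{rk}(F;\mathbf A)\ge|F|-54n^{-1/4}R^2$.

Call a sensor *light* if it lies in at most $DR$ chain pairs. Replace the rows of the other sensors by zero. There are at most $4R/D$ such sensors. All products are unchanged modulo the multiples of their linear forms, so the rank drops by at most $4R^2/D$.

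A *cell* is a set $c=\{i,j\}$ of two distinct source indices. For $e=\{p,q\}$, put $U_{e,c}=a_{pi}a_{qj}+a_{pj}a_{qi}$. Define a matrix with rows indexed by $F$ and columns indexed by cells:

$$\mathbf W(\theta)_{e,c}=U_{e,c}-\theta_eU_{e^+,c}.$$

Then $\operatorname{rank}\mathbf W(\mathbf 0)\ge\operatorname{rk}(F;\mathbf A)-R$, while $\operatorname{rank}\mathbf W(\mathbf 1)$ is a lower bound for the left side of (8).

Let $\Gamma$ be the following graph on the chain pairs and the cells. It has a *link* between $e$ and $e^+$ for each $e\in F$. It has an *incidence* between $\{p,q\}$ and $\{i,j\}$ whenever $a_{pi}a_{qj}\ne0$ or $a_{pj}a_{qi}\neq 0$.

The expected number of incidences is at most $2n^2R^2$, and each accounts for at most two nonzero entries of $\mathbf W$. Delete all rows and columns with more than $L$ entries that are not identically zero. On average this removes at most $8n^2R^2/L$ of them. For suitable $n$, $D$ and $L$, the remaining matrix satisfies

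$$\mathbb E\operatorname{rank}\mathbf W(\mathbf 0)\ge|F|-\varepsilon R^2 . \tag{9}$$

*Step 3: Few links lie on short cycles.*

**Lemma B.2.** *For every $\ell$, the expected number of links that lie on a simple cycle of $\Gamma$ of length at most $\ell$ is $O(\mu R)$. The implied constant depends only on $\ell$, $n$ and $D$.*

*Proof:* Call sensors and source indices *labels*. A *segment* is an alternating sequence of at most $\ell+1$ distinct chain pairs and cells that starts at a pair and uses only light sensors. It includes, for every two consecutive terms, a matching of the two sensors with the two indices. It is *present* if all matched entries of $\mathbf A$ are nonzero.

Each label outside the initial pair is matched, at its first occurrence, to a label of the preceding term. *Charge* that entry of $\mathbf A$ to it. Different labels are charged different entries. If there are $v$ such labels, give the segment the weight $(n/R)^v$. We claim:

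($*$) *The segments with a given initial pair that contain $s$ given labels outside that pair have total weight $O(R^{-s})$.*

Indeed, there are $O(1)$ choices for the length, the matchings, the coincidences among labels and the positions of the given labels. Choose the other $v-s$ labels in order of first occurrence. An index has at most $R$ choices. A sensor whose partner in the pair is already fixed has at most $DR$. Two new sensors in a pair have at most $4R^2$ together. This gives $O(R^{v-s})$ segments and proves ($*$).

A *jump* joins two distinct pairs of a chain at distance at most $\ell$. Each pair has at most $2\ell$ jumps. The two pairs in a jump are disjoint and have the same sum.

A short simple cycle through a link alternates between jumps and present segments, and each of these segments has distinct end pairs. Start after the jump that contains the link, and list the segments as $\sigma_1,\sigma_2,\dots$, returning to the first if necessary. Let $\sigma_{j+1}$ be the first that shares a label with an earlier one. Call the labels of $\sigma_1,\dots,\sigma_j$ *old*, and cut $\sigma_{j+1}$ at its first term that contains an old label.

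The resulting configuration determines the link up to $O(1)$ choices. All its charged entries are distinct, because $\sigma_1,\dots,\sigma_j$ share no labels and each entry charged in $\sigma_{j+1}$ involves a label that is not old. Its probability of being present is thus at most the product of its weights.

We sum these products. The first pair has $O(R^2)$ choices. By ($*$) with $s=0$, each segment and each jump contributes a factor $O(1)$. It remains to gain one factor $O(\mu/R)$.

If the cut segment has more than one term, it contains one of the $O(1)$ old labels outside its initial pair. By ($*$) it contributes $O(1/R)$.

Otherwise, the last pair $\{p,q\}$ of $\sigma_j$ jumps to a pair that contains an old sensor $p'$. Fix $\sigma_1,\dots,\sigma_{j-1}$ and the initial pair of $\sigma_j$, and call their labels *known*. Let $s$ be the number of unknown sensors among the three distinct light sensors $p,q,p'$. The unknown ones lie on $\sigma_j$, outside its initial pair. At least one of $p,q$ is unknown, since $\{p,q\}$ is neither a loop nor the initial pair. We count the possible triples.

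- If $s=3$, there are $O(R^2)$, since $\{p,q\}$ is a chain pair.
- If $s=2$, there are $O(R)$, since one of the two pairs in the jump contains a known light sensor.
- If $s=1$, say with $p$ unknown, then $p+(q-p')\in P$ for a known nonzero shift $q-p'$. So there are $O(\mu)$.

By ($*$), the segment $\sigma_j$ contributes $O(\mu/R)$ in each case. ∎

*Step 4: Removing the phases.* Let $b=16L^2$. When all $|\theta_e|=1$, the eigenvalues of $\mathbf H(\theta)=\mathbf W(\theta)\mathbf W(\theta)^H$ lie in $[0,b]$. Choose $\eta\in(0,1)$ with $\log b\le\varepsilon\log(1/\eta)$. Then choose an integer $m$ with $(1-\eta/b)^m\le\varepsilon$, and put $\chi(\lambda)=1-(1-\lambda/b)^m$.

Delete every row whose link lies on a simple cycle of length at most $4m$. All constants so far depend only on $\varepsilon$. If $\delta$ is small enough, then (9) and Lemma B.2 give an outcome of $\mathbf A$ for which the remaining matrix satisfies $\operatorname{rank}\mathbf W(\mathbf 0)\ge|F|-2\varepsilon R^2$. Fix this outcome. Let $k$ be the rank of $\mathbf W(\theta)$ for generic $\theta$, so that $|F|-2\varepsilon R^2\le k\le R^2$.

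We claim that $\operatorname{tr}\chi(\mathbf H(\theta))$ is constant on the torus $|\theta_e|=1$. For $1\le j\le m$, each nonzero term of $\operatorname{tr}\mathbf H(\theta)^j$ corresponds to a closed walk in $\Gamma$ of length at most $4j$, whose links belong to remaining rows. The term has a factor $\theta_e$ for each crossing of the link of $e$ in one direction, and $\bar\theta_e$ for each crossing in the other. Each such link is a bridge of the subgraph traced by the walk, since it lies on no short cycle. It is therefore crossed equally often in both directions, and the factors cancel.

Next, take a $k\times k$ minor of $\mathbf W(\theta)$ that is not identically zero. It is a polynomial with integer coefficients. By Jensen's formula, applied to one variable at a time, the logarithm of its modulus has nonnegative mean over the torus. For almost all $\theta$, the product of the $k$ positive eigenvalues of $\mathbf H(\theta)$ is at least the squared modulus of this minor. If $\omega$ is the mean number of eigenvalues in $(0,\eta]$, it follows that

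$$0\le R^2\log b-\omega\log(1/\eta).$$

Hence $\omega\le\varepsilon R^2$.

Finally, $\chi(0)=0$, $0\le\chi\le1$ on $[0,b]$, and $\chi\ge1-\varepsilon$ on $[\eta,b]$. Therefore

$$\operatorname{rank}\mathbf W(\mathbf 1)\ge\operatorname{tr}\chi(\mathbf H(\mathbf 1))=\mathbb E_\theta\operatorname{tr}\chi(\mathbf H(\theta))\ge k-2\varepsilon R^2\ge|F|-4\varepsilon R^2 .$$

This proves (8), and with it Theorem III.4. ∎
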